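\documentclass{autart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\ep}{\varepsilon}
\newcommand{\nn}{\nonumber}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\begin{frontmatter}
\title{Constraint Fulfillment of Sampled-Data Primal-Dual Model Predictive Control in the High-Gain Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Instant model predictive control (iMPC) replaces online optimization by one primal-dual gradient step per sample.
Its sampled-data version, due to Moriyasu, Kawaguchi and Kashima, is certified by a matrix inequality that does not involve the inequality constraints, which are left to a step-size search.
To enforce them faster, one raises the gain $\zeta$ and shortens the sampling period $\Delta t$ with $\zeta\Delta t$ fixed.
We ask what happens in this limit.
We first show that the search can sustain a violation.
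For certified designs with small $\zeta\Delta t$ and a mild nondegeneracy property, a convex norm bound on the input is violated, from large initial states, for a time that does not shrink as $\zeta\to\infty$.
We then replace each scalar multiplier by an affine function updated in closed form.
Under the same matrix inequality and an explicit bound on the dual gain, the resulting controller needs no search and is globally stabilizing for all convex, possibly nonsmooth, constraints that hold strictly at the origin.
From a zero controller state, the sum of its squared violations over all samples is bounded independently of $\zeta$.
The plant then stays within $O(\Delta t^{1/3})$ of the trajectory of MPC with penalized dynamics, which is the problem that iMPC solves at equilibrium.
The error is $O(\Delta t)$ for affine constraints or one smooth constraint.
For the input error, the exponent $1/3$ is optimal, uniformly in the dimension, among deterministic controllers that evaluate one subgradient per sample.
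\end{abstract}
\end{frontmatter}

\section{Introduction}

Model predictive control (MPC) is chosen mainly because it handles constraints.
Its cost is an optimization problem at every sample, and on small processors this problem often has to be solved gradually while the plant moves.
One then needs to know whether the loop is stable and whether the constraints are still enforced.

Several theories address these points.
Time-distributed optimization \cite{TDO,Zanelli,Karapetyan} performs a fixed number of iterations per sample, and one iteration can suffice if the sampling is fast \cite{Chen}.
These results start from an optimizer that converges at least linearly when the plant state is frozen, a property usually obtained from exact projections or from regularity of the solution.
The continuous-time scheme of \cite{Nicotra} assumes linear independence of the active constraints.
Explicit primal-dual steps of fixed length converge for affine constraints, under a step bound that depends on the constraint matrix \cite{Li}.

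Instant MPC (iMPC) \cite{Yoshida} relies on dissipativity instead.
Moriyasu, Kawaguchi and Kashima \cite{MKK} developed its sampled-data version, with a controller gain $\zeta$ and a step size for the inequality multipliers that is reduced until a Lyapunov function decreases.
Their stability condition does not contain the constraint function, and at high gain it depends on $\zeta$ and the sampling period $\Delta t$ essentially through $\zeta\Delta t$.
Since the equilibria of their controller are feasible, they suggest raising $\zeta$ and reducing $\Delta t$ to shorten constraint violations.
Their experiment with an affine input bound supports this.

In this paper, we ask whether the stability condition justifies this tuning for general convex constraints.
The condition does not say that the optimizer converges for a frozen plant state, so the theories above do not answer the question.
We assume throughout a smooth, strongly convex objective and constraints that hold strictly at the origin.

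Our first result is a negative answer (Theorem~\ref{thm_neg}).
For small $\zeta\Delta t$, large initial states and a nondegenerate design, the search can make the input chatter outside a norm bound.
The duration and the relative size of this violation have lower bounds independent of $\zeta$.

Our main result is that the same condition suffices for a modified controller, which stores one affine function per constraint and has a fixed, explicitly bounded dual gain.
It is globally stabilizing (Theorem~\ref{thm_stab}).
From a zero controller state, its total squared violation is bounded uniformly in $\zeta$, and it tracks the solution of the penalized problem underlying iMPC with error $O(\Delta t^{1/3})$ after an initial layer (Theorem~\ref{thm_main}).
No smoothness of the constraints, rank condition or projection onto the feasible set is needed.
A lower bound for deterministic one-subgradient controllers shows that the exponent cannot be improved uniformly in the dimension (Theorem~\ref{thm_low}).

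Combining a stored half-space with a new cut is a classical idea.
It appears in Haugazeau's projection method \cite{Haugazeau}, in aggregate bundle methods \cite{Kiwiel,BALA} and in relaxations of Dykstra's algorithm \cite{BCR}.
The closest result known to us is due to Pang \cite{Pang}.
For a fixed strongly convex problem, he obtains the rate $O(k^{-1/2})$ by minimizing the objective exactly over two half-spaces at each iteration, and he also gives an inner-loop variant and a lower bound.
Here the objective receives one gradient step per sample, the problem moves with the plant, and the update must preserve dissipativity.

Section~2 states the problem.
Section~3 reviews the controller of \cite{MKK} and presents the negative result.
Section~4 gives the new controller and its guarantees.
Section~5 examines its worst-case performance and its cost, and Section~6 concludes.
The two longer proofs are in the appendices.

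\paragraph*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $[v_1;v_2]$ for a stacked vector and $\circ$ for the Hadamard product.
The symbol $[a]^+_b$ means $a$ if $b>0$ and $\max(0,a)$ if $b=0$, and acts componentwise on vectors.
The operator $\nabla$ acts on $w$; for a nonsmooth convex function it denotes a chosen subgradient.
The letters $K$ and $a$ denote large and small positive constants, which may change from line to line.

\section{Problem Statement}

The plant is $\dot x=A_{\rm c}x+B_{\rm c}u$ with $x\in\R^n$ and $u\in\R^m$.
Sampling with period $\Delta t$ and a zero-order hold gives $\mathcal P_{\rm d}$:
\begin{align*}
x_{k+1}=A_{\rm d}x_k+B_{\rm d}u_k .
\end{align*}
Let $A_h,B_h$ be the corresponding matrices for a fixed prediction step $\Delta\tau$.
The plan $w=[\tilde u_0;\ldots;\tilde u_{N-1};\tilde x_1;\ldots;\tilde x_N]$ collects the predicted inputs and states, and $Ew=\tilde u_0$ is the applied input.

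\begin{prob}(Optimal control problem)\label{ocp}
\begin{align*}
\min_w f(w)\ \ {\rm s.t.}\ \ g(w)\le0,\ \ h(w;x):=Cw+Dx=0,
\end{align*}
where $g=[g_1;\ldots;g_{n_\mu}]$, and $h$ stacks the residuals $\tilde x_{j+1}-A_h\tilde x_j-B_h\tilde u_j$ with $\tilde x_0=x$.
\end{prob}

We put $\ep:=\zeta\Delta t$ and always take $\zeta\ge1$ and $\ep\le1$.
The \emph{high-gain limit} is $\zeta\to\infty$ with $\ep$ fixed.
A \emph{cold start} means that all controller variables are initially zero.
As in the experiments of \cite{MKK}, we measure violation by a sum of squares,
\begin{align*}
\mathcal V:=\sum_{k=0}^\infty\norm{\max(0,g(w_k))}^2 .
\end{align*}
A violation of fixed size lasting for a time of order $1/\zeta$ contributes a bounded amount to $\mathcal V$.
One that lasts for a fixed time contributes an amount of order $\zeta$.
Our question is whether a stability condition that ignores $g$ can keep $\mathcal V$ bounded in the high-gain limit, and what the controller then converges to.

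\section{Preliminaries}

\subsection{Instant MPC}

Let $\alpha>0$, $\beta\ge0$, $\kappa:=1+2\alpha\beta$ and $\tau:=(1+\alpha\beta)^{-1}$.
Write $\xi:=[w;\lambda]$ and $z:=[\xi;x]$, where $\lambda$ is the equality multiplier.
Without inequality constraints, one step of the controller in \cite{MKK} is $\Psi(\xi;x):=[y;\lambda^+]$, where
\begin{align*}
y&:=w-\ep\bigl(\nabla f(w)+\kappa\tau C^\T(\lambda+\beta h(w;x))\bigr),\\
\lambda^+&:=\lambda+\ep\tau\bigl(h(w;x)-\alpha\lambda\bigr).
\end{align*}
The corresponding closed-loop map is
\begin{align*}
\Phi(z):=[\Psi(\xi;x);A_{\rm d}x+B_{\rm d}Ew].
\end{align*}
The full controller $\mathcal C_{\rm d}$ is given by $u_k=Ew_k$, $\lambda_{k+1}=\lambda_k^+$ and
\begin{align*}
w_{k+1}&=y_k-\ep\nabla g(w_k)(\eta_k\circ\mu_k),\\
\mu_{k+1}&=\mu_k+\ep\,\eta_k\circ[g(w_k)]^+_{\mu_k},\qquad \eta_k=\gamma_k\bar\eta_k .
\end{align*}
The $i$-th entry of $\bar\eta$ is $1$ if $\mu_i+\ep[g_i]^+_{\mu_i}\ge0$, and $-\mu_i/(\ep g_i)$ otherwise.
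For a parameter $\delta>0$, let
\begin{align*}
\norm z_\zeta^2:=\norm\xi^2+\delta\zeta\norm x^2,\qquad
2V:=\norm z^2_\zeta+\norm\mu^2 .
\end{align*}
Given $c\in(0,1)$, the search \cite[Algorithm~1]{MKK} takes as $\gamma_k$ the first of $1,c,c^2,\ldots$ for which the increment $\Delta V_k$ is negative.
We do not use the optional equality projection of \cite{MKK}.

\subsection{Assumptions}

\begin{assum}(Control problem)\label{ass_ocp}
The function $f$ is $\sigma$-strongly convex, $\nabla f$ is $\rho$-Lipschitz, and $\nabla f(0)=0$.
Each $g_i$ is real-valued and convex, and $g_i(0)<0$.
\end{assum}

\begin{assum}(Stability condition)\label{ass_lmi}
There are $\delta,\chi>0$ such that, with $q:=\chi\ep$ and for all $z,z'$,
\begin{align}
\norm{\Phi(z)-\Phi(z')}_\zeta^2\le\norm{z-z'}_\zeta^2-q\norm{z-z'}^2 .\label{cert}
\end{align}
\end{assum}

\begin{rem}\label{rem_lmi}
The condition $\bar H_{\rm d}\prec0$ of \cite[Section~4.3]{MKK}, with the explicit matrices given there, implies (\ref{cert}) with $\chi=-2\lambda_{\max}(\bar H_{\rm d})$.
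Indeed, it is proved there that $\Delta V_k\le\ep\lambda_{\max}(\bar H_{\rm d})\norm{z_k}^2$ when the constraint terms are absent, which is (\ref{cert}) for $z'=0$.
For general $z'$, apply this to the objective $v\mapsto f(w'+v)-\nabla f(w')^\T v$, which has the same $\sigma,\rho$, and the same Hessian if $f$ is quadratic.
Moreover, if the continuous-time condition $H_{\rm c}\prec0$ of \cite{Yoshida,MKK} holds, then $\bar H_{\rm d}$ tends to a negative definite matrix as $\ep,\Delta t\to0$.
In that case (\ref{cert}) holds with fixed $\delta,\chi$ for all small $\ep$ and all $\zeta\ge1$.
\end{rem}

At an equilibrium of the controller we have $h=\alpha\lambda$, so the equality constraint is only penalized.
Define
\begin{align*}
G(w;x)&:=\ep\Bigl(f(w)+\frac{\kappa}{2\alpha}\norm{h(w;x)}^2\Bigr),\\
w^*(x)&:=\arg\min\{G(w;x):g(w)\le0\}.
\end{align*}
We call $u=Ew^*(x)$ the \emph{penalized MPC} law.
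Let $x_k^*$ be the trajectory of $\mathcal P_{\rm d}$ under this law, with $x_0^*=x_0$.

\begin{lem}\label{lem_basic}
Under Assumptions~\ref{ass_ocp} and \ref{ass_lmi}, $q\le1$ and the following hold.
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item $\Psi(\cdot\,;x)$ has Lipschitz constant $\sqrt{1-q}\le1-q/2$.
\item For each vector $P$, the map $\xi\mapsto\Psi(\xi;x)-[P;0]$ has a unique fixed point $\hat\xi(P,x)$.
It is $(2/q)$-Lipschitz in $P$ and Lipschitz in $x$.
Its first block $\hat w(P,x)$ minimizes $G(w;x)+P^\T w$.
\item The map $x\mapsto A_{\rm d}x+B_{\rm d}Ew^*(x)$ has Lipschitz constant $1-\chi\Delta t/(2\delta)$.
\end{enumerate}
\end{lem}
\begin{pf}
Taking $x=x'$ in (\ref{cert}) gives $q\le1$ and (a).
The contraction principle gives the fixed point and its Lipschitz bounds.
At the fixed point $\lambda=h/\alpha$, so $\tau(\lambda+\beta h)=h/\alpha$ and $\nabla G(\hat w;x)+P=0$.
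This proves (b).

For (c), put $P^*(x):=-\nabla G(w^*(x);x)$ and $\xi^*(x):=\hat\xi(P^*(x),x)$.
The first block of $\xi^*$ is $w^*$, and $\Psi(\xi^*;x)=\xi^*+[P^*;0]$.
Since $P^*$ is normal to the feasible set at $w^*$, the differences between two states $x,x'$ satisfy $(\Delta P^*)^\T\Delta w^*\ge0$.
Hence $\norm{\Delta\Psi}\ge\norm{\Delta\xi^*}$.
By (\ref{cert}), the squared distance between the plant states is multiplied by at most $1-q/(\delta\zeta)=1-\chi\Delta t/\delta$.
\end{pf}

\begin{rem}\label{rem_exact}
Exact MPC is not a suitable target for all $g$.
Suppose that $A_{\rm c}$ is invertible and $B_{\rm c}\bar u\ne0$.
Put $\bar x:=-A_{\rm c}^{-1}B_{\rm c}\bar u$, and let $\bar w$ be the constant plan with entries $\bar u,\bar x$, so that $C\bar w=-D\bar x\ne0$.
For large $t$, the vector $v:=-\nabla f(\bar w)-tC^\T D\bar x$ satisfies $v^\T\bar w>0$.
Then $g(w):=v^\T(w-\bar w)$ has $g(0)<0$, and $\bar w$ solves Problem~\ref{ocp} at $\bar x$ with multipliers $1$ and $tD\bar x$.
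Exact MPC therefore stays at $\bar x\ne0$, whereas penalized MPC converges by Lemma~\ref{lem_basic}(c).
\end{rem}

\subsection{Additional Considerations}

The equilibria of $\mathcal C_{\rm d}$ for a frozen plant state are feasible \cite{MKK}.
The next result shows that a high gain need not bring the controller near them.
We consider two ways of writing the bound $\norm u\le1$ as a single constraint:
\begin{enumerate}
\renewcommand{\labelenumi}{(\Alph{enumi})}
\item $g(w)=L(\norm{Ew}^2-1)$ with any $L>0$, and $c\in[4/5,1)$.
\item $g(w)=L(\norm{Ew}-1)$ with $L\ge\ep^{-2}$, and any $c\in(0,1)$.
At $Ew=0$, any subgradient of norm $L$ is used.
\end{enumerate}

\begin{thm}\label{thm_neg}
Let Assumption~\ref{ass_ocp} hold, and let (\ref{cert}) hold with fixed $\delta,\chi$ for all small $\ep$ and all $\zeta\ge1$.
Let $\bar x$ be a unit vector with $\beta EC^\T D\bar x\ne0$, and fix $c$ as in (A) or (B).
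There are $a,\ep_0,\zeta_0>0$ and, for each $\ep\le\ep_0$ and each permitted $L$, a radius $R_0$ with the following property.

For any $\zeta\ge\zeta_0$ and $R>R_0$, run $(\mathcal P_{\rm d},\mathcal C_{\rm d})$ from a cold start with $x_0=R\bar x$.
Let $k_*\le\infty$ be the first index with $\norm{x_k}<R_0$.
Then
\begin{align*}
k_*\Delta t\ge a\log(R/R_0),
\end{align*}
and for all $3\le k<k_*$,
\begin{align*}
\norm{u_k}&\ge a\sqrt\ep\,\norm{x_k}\ge2&&\text{in case (A)},\\
\max(\norm{u_k},\norm{u_{k+1}})&\ge a\sqrt\ep\,\norm{x_k}\ge2&&\text{in case (B)}.
\end{align*}
In particular, $\liminf_{\zeta\to\infty}\mathcal V/\zeta>0$.
\end{thm}

The proof is in Appendix~1.
Since $EC^\T D=B_h^\T A_h$, almost every direction $\bar x$ qualifies when $\beta>0$ and $B_h\ne0$.
Case (A) cannot be repaired by rescaling the constraint, and case (B) cannot be repaired by changing $c$.

The mechanism is as follows.
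The weight of the plant in $V$ is proportional to $\zeta$, so the free step reduces $V$ by an amount of order $\ep\norm x^2$, however short the sample is.
The search accepts almost the largest step that this decrease can pay for.
That step moves the input by an amount of order $\sqrt\ep\norm x$, which is much larger than the feasible set.
The resulting violation increases the multiplier, and the process repeats while $V$ keeps decreasing.

\section{Method}

In $\mathcal C_{\rm d}$, a stored scalar multiplies a gradient that may reverse at every sample.
We store the whole product instead, and change it gradually.

\subsection{Controller Design}

\begin{defn}(Affine multiplier)
An affine multiplier for $g_i$ is a function $\ell_i(v)=p_i^\T v-b_i$ that is nonpositive on $\{v:g_i(v)\le0\}$.
For a list $\ell=(\ell_i)$, we put $P:=\sum_ip_i$ and $b:=\sum_ib_i$.
\end{defn}

The feasible set contains a ball of some radius $r_0>0$ about the origin, so
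\begin{align}
b_i\ge r_0\norm{p_i}.\label{slater}
\end{align}
Let $\nu\ge1$ bound the number of constraints that depend on any one coordinate of $w$.
For example, $\nu=2$ for box constraints, whatever the horizon.
The vector $p_i$ vanishes in the coordinates on which $g_i$ does not depend.
Hence the difference of any two lists satisfies
\begin{align}
\norm{\Delta P}^2\le\nu\sum_i\norm{\Delta p_i}^2 .\label{overlap}
\end{align}

Given a dual gain $\theta>0$, we define the controller $\mathcal C_{\rm a}$ by $u_k=Ew_k$, $\lambda_{k+1}=\lambda_k^+$ and
\begin{align}
w_{k+1}&=y_k-P_k,\nn\\
\bar g_{i,k}(v)&:=g_i(w_{k+1})+\nabla g_i(w_{k+1})^\T(v-w_{k+1}),\nn\\
\ell_{i,k+1}&=\arg\max_{l\in\mathcal K_{i,k}}\Bigl\{l(w_{k+1})-\frac{\nu}{2\theta}\norm{\nabla l-p_{i,k}}^2\Bigr\},\label{update}
\end{align}
where $\mathcal K_{i,k}:=\{t_1\ell_{i,k}+t_2\bar g_{i,k}:t_1,t_2\ge0\}$.

Since $\bar g_{i,k}\le g_i$, the closed cone $\mathcal K_{i,k}$ consists of affine multipliers.
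Their offsets are nonnegative, so the objective in (\ref{update}) has compact superlevel sets and a maximizer exists.
Strict concavity determines its gradient, and the optimal value then determines its offset.
Section~\ref{sec_cost} shows how to compute it without iteration.

The controller is unchanged if $g_i$ is multiplied by a positive number.
If $g_i$ is affine and nonconstant, a cold start gives $\ell_{i,k}=\mu_{i,k}g_i$ with
\begin{align*}
\mu_{i,k+1}=\max\Bigl(0,\ \mu_{i,k}+\frac{\theta\,g_i(w_{k+1})}{\nu\norm{\nabla g_i}^2}\Bigr),
\end{align*}
which is an ordinary normalized dual step.

\subsection{Stability}

We use the storage function
\begin{align*}
S(\ell):=\sum_i\Bigl(\frac\nu\theta\norm{p_i}^2+2b_i\Bigr).
\end{align*}
Below, $b_k$ and $P_k$ are the sums $b$ and $P$ at time $k$, and $\Delta$ denotes the increment from $k$ to $k+1$.

\begin{lem}\label{lem_pass}
Under Assumption~\ref{ass_ocp}, $\mathcal C_{\rm a}$ satisfies
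\begin{align}
&(1-\theta)\norm{w_{k+1}}^2+S(\ell_{k+1})\nn\\
&\qquad\le\norm{y_k}^2+S(\ell_k)-2b_k-\norm{P_k}^2 .\label{pass}
\end{align}
\end{lem}
\begin{pf}
The optimality condition of (\ref{update}) states that, for all $l\in\mathcal K_{i,k}$,
\begin{align}
(l-\ell_{i,k+1})(w_{k+1})\le\frac\nu\theta(\nabla l-p_{i,k+1})^\T\Delta p_i .\label{vi}
\end{align}
Take $l=0$, use
$2p_{i,k+1}^\T\Delta p_i=\norm{p_{i,k+1}}^2-\norm{p_{i,k}}^2+\norm{\Delta p_i}^2$,
and sum over $i$.
With (\ref{overlap}), this gives
\begin{align*}
\Delta S+2b_k&\le2P_{k+1}^\T w_{k+1}-\norm{\Delta P}^2/\theta\\
&\le2P_k^\T w_{k+1}+\theta\norm{w_{k+1}}^2 .
\end{align*}
Finally, $2P_k^\T w_{k+1}=\norm{y_k}^2-\norm{w_{k+1}}^2-\norm{P_k}^2$.
\end{pf}

No size or curvature of $g$ enters (\ref{pass}), and so no search is needed.

\begin{thm}\label{thm_stab}
Under Assumptions~\ref{ass_ocp} and \ref{ass_lmi}, let $0<\theta<q$.
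Then $U:=\norm z_\zeta^2-\theta\norm w^2+S(\ell)$ satisfies
\begin{align}
\Delta U_k\le-(q-\theta)\norm{z_k}^2-2b_k-\norm{P_k}^2,\label{dU}
\end{align}
and the origin $(z,\ell)=(0,0)$ of $(\mathcal P_{\rm d},\mathcal C_{\rm a})$ is globally asymptotically stable for any choice of subgradients.
\end{thm}
\begin{pf}
By (\ref{pass}), $U_{k+1}\le\norm{\Phi(z_k)}_\zeta^2+S(\ell_k)-2b_k-\norm{P_k}^2$.
Applying (\ref{cert}) with $z'=0$ gives (\ref{dU}).
Since $\theta<1$ and $b_i\ge0$, the function $U$ is positive definite and radially unbounded, which proves stability.
Summing (\ref{dU}) gives $z_k\to0$ and $b_k\to0$, and (\ref{slater}) gives $p_{i,k}\to0$.
\end{pf}

\subsection{Constraint fulfillment}

As Theorem~\ref{thm_neg} shows, a decreasing Lyapunov function says little about the constraints.
For $\mathcal C_{\rm a}$, a smaller dual gain provides a second Lyapunov function, formed from the duality gap and the distance of $\xi$ from $\hat\xi(P,x)$.
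This leads to the main result, which is proved in Appendix~2.

\begin{thm}\label{thm_main}
Under Assumptions~\ref{ass_ocp} and \ref{ass_lmi}, let $0<\theta\le q^2/14$.
Run $(\mathcal P_{\rm d},\mathcal C_{\rm a})$ from a cold start with $\norm{x_0}\le R$.
There are $K,a>0$, independent of $\zeta$ and $k$, such that:
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item $\mathcal V\le K$.
\item For all $k\ge0$,
\begin{align*}
\norm{w_k-w^*(x_k)}&\le K\bigl((k+1)^{-1/2}+\Delta t^{1/3}\bigr),\\
\norm{x_k-x_k^*}&\le K\Delta t^{1/3}.
\end{align*}
\item If all $g_i$ are affine, or if $n_\mu=1$ and $g$ has a locally Lipschitz gradient, then
\begin{align*}
\norm{w_k-w^*(x_k)}&\le K\bigl(\exp(-ak)+\Delta t\bigr),\\
\norm{x_k-x_k^*}&\le K\Delta t .
\end{align*}
\end{enumerate}
The constants depend only on $g$, on $\sigma,\rho,\alpha,\beta,\delta,\chi,\ep,\theta,\nu,R$, and on the norms of $A_{\rm c},B_{\rm c},C,D$.
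If each $g_i$ is $M$-Lipschitz with $g_i(0)\le-1$, then in (a) and (b) they depend on $g$ only through $M$.
\end{thm}

By (a), the number of samples at which the violation exceeds a given tolerance is bounded independently of $\zeta$.
Their total duration is therefore $O(1/\zeta)$, which is the behavior sought in \cite{MKK}.
This applies to both constraints of Theorem~\ref{thm_neg}, at the same value of $\ep$.

\section{Worst-Case Analysis}

\subsection{Control performance}

We now show that the exponent $1/3$ is forced by the information available to the controller.
Call a controller \emph{first-order} if it is deterministic and accesses a single constraint $g$ only by querying its value and one subgradient at one point per sample.
It may know all other data and use unlimited memory and computation.
For $n_\mu=1$, both $\mathcal C_{\rm d}$ and $\mathcal C_{\rm a}$ are first-order.

Consider the data
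\begin{align*}
&n=N=1,\quad A_{\rm c}=-1,\quad B_{\rm c}=0,\quad\Delta\tau=\log2,\\
&f=\norm{\tilde u_0}^2+\tilde x_1^2/2,\quad\alpha=1,\quad\beta=0,\quad x_0=16\exp(1).
\end{align*}
The choice $B_{\rm c}=0$ isolates the task of tracking $w^*$.
The map $\Phi$ multiplies $\tilde u_0$ by $1-2\ep$.
In the other three variables, $\norm{\Phi(z)}^2_\zeta-\norm z_\zeta^2$ equals $-2\ep(\tilde x_1^2+\lambda^2+\lambda x/2+x^2)$ up to $O(\ep^2)\norm z^2$ when $\delta=1$.
Thus (\ref{cert}) holds with $\delta=\chi=1$ for small $\ep$, uniformly in $m$ and $\zeta$.

\begin{thm}\label{thm_low}
For each $\Delta t\le1/64$ there is an input dimension $m=O(1/\Delta t)$ with the following property.
For the above data and any first-order controller, there are a convex $\sqrt2$-Lipschitz $g$ with $g(0)\le-1$, a choice of subgradients, and an index $k$ with $1\le k\Delta t\le5/4$ such that
\begin{align*}
\norm{u_k-Ew^*(x_k)}\ge\Delta t^{1/3}/800 .
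\end{align*}
\end{thm}
\begin{pf}
We place copies of the resisting-oracle construction of \cite{NY} along the path of the solution.
Write $w=(s,v)$, where $s\in\R^2$ consists of the first input and $\tilde x_1$, and $v$ contains the other inputs.
Up to a term independent of $w$, we have $G/\ep=\norm{\tilde u_0}^2+(\tilde x_1-x/4)^2$.
Hence $w^*(x)$ is the projection of $((0,x/4),0)$ onto the feasible set.

Let $J:=\lceil\Delta t^{-1/3}\rceil$ and $Q:=19200J^2$, and put
\begin{align*}
k_j:=\Bigl\lceil\frac1{\Delta t}\Bigl(1+\frac{j-1}{4J}\Bigr)\Bigr\rceil,\qquad j=1,\ldots,J.
\end{align*}
Since $\Delta t\le1/(8J)$, the times $k_j\Delta t$ lie in $[1,5/4]$ and are at least $1/(8J)$ apart.
On this interval $x(t)/4\in[3,4]$.
With $s_j:=(0,x_{k_j}/4)$ and $s^\circ:=(1,0)$, we can therefore write $s_j-s^\circ=(2+d_j)n_j$, where $\norm{n_j}=1$ and $d_j\in[1,3]$.
The direction of $(-1,x(t)/4)$ turns at a rate of at least $4/17>1/5$.
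Consequently,
\begin{align}
\norm{n_j-n_{j'}}^2\ge(80J)^{-2}=3/Q\qquad(j\ne j').\label{sep}
\end{align}

For orthonormal vectors $v_{ji}$, to be chosen later, define
\begin{align*}
g(w):=\max_{j\le J,\ i\le Q}\bigl\{n_j^\T(s-s^\circ)+v_{ji}^\T v-2\bigr\}.
\end{align*}
This function has the required properties.
Put $t_j:=d_j/(1+1/Q)\in[1/2,3]$.
We claim that
\begin{align}
w^*(x_{k_j})=(s_j,0)-\frac{t_j}Q\sum_{i}(n_j,v_{ji}).\label{proj}
\end{align}
At the right-hand side, $s-s^\circ=(2+t_j/Q)n_j$, so all pieces with first index $j$ vanish.
By (\ref{sep}), the other pieces are at most $(2+3/Q)(1-3/(2Q))-2<0$.
The subtracted vector is thus a positive combination of active normals, which proves (\ref{proj}).

There are at most $2J^3$ samples up to time $k_J$.
Take $m=1+JQ+4J^3$ and fix the vectors $v_{ji}$ during the run.
At a query, evaluate all pieces, counting $v_{ji}^\T v$ as zero for vectors not yet fixed, and return the value and gradient of a maximal piece.
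If its vector is not yet fixed, first choose it orthogonal to all fixed vectors and to the $v$-parts of all queries and applied inputs so far, including the current query.
After time $k_J$, fix the remaining vectors in the same way.
The dimension suffices, and all answers are correct for the resulting $g$.

For some $j$, at most $2J^2\le Q/2$ of the vectors $v_{ji}$ were fixed during the run.
The input at time $k_j$ is orthogonal to the others.
By (\ref{proj}), its error is at least $\sqrt{Q/2}\,t_j/Q\ge1/(400J)\ge\Delta t^{1/3}/800$.
\end{pf}

For the same family, Theorem~\ref{thm_main}(b) bounds the input error by $K\Delta t^{1/3}$ whenever $k\Delta t\ge1$, with $K$ independent of $m$ and $g$.
Storing all past cuts therefore cannot improve the dimension-free order of the input error.
Theorem~\ref{thm_low} makes no claim about the state error or about a fixed dimension.

\subsection{Computational efficiency}\label{sec_cost}

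Dropping the indices and writing $w=w_{k+1}$, the update (\ref{update}) maximizes
\begin{align*}
t_1\ell(w)+t_2g(w)-\frac{\nu}{2\theta}\norm{(t_1-1)p+t_2\nabla g(w)}^2
\end{align*}
over $t_1,t_2\ge0$.
It suffices to compare at most three candidates: the maximizers on the two half-axes and, if $p$ and $\nabla g(w)$ are linearly independent, the stationary point when it is nonnegative.
Indeed, if the vectors are dependent, the objective is constant along a line through any interior maximizer, and that line meets a half-axis.

Beyond the step $\Psi$ and the evaluation of $g$ and $\nabla g$, each constraint requires five inner products and one vector update on its own coordinates, and one $2\times2$ calculation.
The worst-case operation count per sample is thus known in advance.

\section{Conclusion}

We studied sampled-data iMPC as the gain increases with $\zeta\Delta t$ fixed.
Although the equilibria of the controller are feasible, its step-size search can keep a convex input bound violated for a time independent of the gain.
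With affine multipliers and a sufficiently small dual gain, the same stability condition yields global stability and, from a cold start, bounded total violation and convergence to penalized MPC.
This holds for all convex constraints satisfied strictly at the origin, and the dimension-free order of the input error is optimal among first-order controllers.

Some limitations remain.
The bound $\theta\le q^2/14$ is only sufficient and is very small when the stability margin is small.
We report no numerical experiments and claim no speed advantage on well-scaled quadratic programs.
The guarantees concern the plan $w_k$.
They apply directly to input constraints, while the predicted states obey the dynamics only up to the penalty.
It would be useful to enlarge the range of $\theta$ and to include the equality projection of \cite{MKK}.

\appendix
\section*{Appendix~1 \ Proof of Theorem~\ref{thm_neg}}

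\begin{pf}
In this proof, $K$ and the constants in $O(\cdot)$ do not depend on $k,\ep,\zeta,L,R$.
We take $\ep_0$ small first, and $R_0$ large once $\ep$ and $L$ are given.

Let $d(z):=\norm z_\zeta^2-\norm{\Phi(z)}_\zeta^2$.
We can write $\Phi(z)-z=[\ep F_1(z);\Delta tF_2(z)]$, where $F_1,F_2$ vanish at $0$ and are Lipschitz uniformly in $\Delta t\le1$.
Then
\begin{align*}
-d/\ep=2\xi^\T F_1+\ep\norm{F_1}^2+2\delta x^\T F_2+\delta\Delta t\norm{F_2}^2 .
\end{align*}
Together with (\ref{cert}), this gives
\begin{align}
&\chi\ep\norm z^2\le d(z)\le K\ep\norm z^2,\nn\\
&|d(z')-d(z)|\le K\ep(\norm z+\norm{z'})\norm{z'-z}.\label{dprop}
\end{align}
Put $d_k:=d(z_k)$, $r_k:=\norm{u_k}/\sqrt{d_k}$ and $s_k:=\mu_k/\sqrt{d_k}$.
For large $R_0$, we have $d_k^{-1/2}\le\sqrt\ep$ whenever $k<k_*$.
Call $k$ \emph{regular} if
\begin{align*}
r_k\le1.01,\qquad s_k\ge0.99c,
\end{align*}
and, in case (A), also $\norm{u_k}\ge\max(1,2/(\ep L))$.

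\emph{Step 1: One step from a regular index.}
Let $k<k_*$ be regular, and omit the subscript $k$.
Write $g=L\phi(\norm u)$ and $\nabla g=L\phi'E^\T\hat u$, where $\hat u$ is a unit vector with $u=\norm u\hat u$.
The number $p:=\ep\gamma\bar\eta L\phi's$ is proportional to the trial step $\gamma$, and
\begin{align}
w_{k+1}=y-p\sqrt d\,E^\T\hat u,\quad
\mu_{k+1}=\mu+\frac{p\sqrt d\,\phi}{\mu\phi'}.\label{kick}
\end{align}
We have $Ey=u+O(\ep\norm z)=u+O(\sqrt\ep)\sqrt d$.
Also, $2(\norm u-\phi/\phi')$ equals $\norm u+1/\norm u$ in case (A) and $2$ in case (B).
Expanding the squares in $V$ therefore gives
\begin{align}
2\Delta V/d=(1+\vartheta)p^2-(\iota r+O(\sqrt\ep))p-1.\label{quad}
\end{align}
Here $\vartheta:=(\phi/(\mu\phi'))^2$, $\iota=1$ in case (A), and $\iota=0$ in case (B).
The coefficients do not depend on $\gamma$.
Regularity gives $\vartheta\le(1.01/s)^2\le1.05/c^2$ in both cases, and $\vartheta\le r^2/(4s^2)\le0.41$ in case (A).
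Hence the positive root $\bar p$ of (\ref{quad}) satisfies
\begin{align*}
c/2\le\bar p\le1+\iota r+O(\sqrt\ep)<3 .
\end{align*}

The trial $\gamma=1$ gives $p\ge3$.
In case (A), $\bar\eta=1$ and $p=2\ep L\norm u s\ge4s$.
In case (B), $\bar\eta\ge\min(1,\mu/(\ep L))$, so $p\ge s\min(\ep L,\mu)$, where $\ep L\ge1/\ep$ and $\mu\ge0.99c/\sqrt\ep$.
This trial is therefore rejected, and the accepted step satisfies $c\bar p\le p<\bar p$.
In particular, $c^2/2\le p\le1+r+O(\sqrt\ep)$.

By (\ref{kick}), $\norm{z_{k+1}-z}=O(\sqrt\ep)\norm z$, and (\ref{dprop}) gives $d_{k+1}/d=1+O(\sqrt\ep)$.
Thus $r_{k+1}=|r-p|+O(\sqrt\ep)$, which implies
\begin{align}
r_{k+1}\le1.01,\qquad r_k+r_{k+1}\ge c^2/2-O(\sqrt\ep).\label{rstep}
\end{align}
In both cases $2\phi/\phi'\ge\norm u-2$, so (\ref{kick}) also gives $\mu_{k+1}^2/d\ge s^2+pr-O(\sqrt\ep)$.
With $\bar s_k:=\min(s_k^2,1)$, we obtain
\begin{align}
\bar s_{k+1}\ge\min(\bar s_k+c^2r_k/2,\ 1)-O(\sqrt\ep).\label{sstep}
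\end{align}

In case (A), put $p':=(r+0.006)/0.8$.
The quantity $p'(1.41p'-r)-1$ increases with $r$, and is below $-0.008$ at $r=1.01$.
So (\ref{quad}) is negative at $p'$, and $p\ge0.8\bar p\ge r+0.006$.
Hence
\begin{align}
r_{k+1}\ge0.005\qquad\text{in case (A)}.\label{rlow}
\end{align}

\emph{Step 2: The index $2$ is regular.}
Since $\mu_0=0$ and $g(0)<0$, we have $z_1=\Phi(z_0)$ and $\mu_1=0$.
Thus $u_1=-\ep\kappa\tau\beta EC^\T Dx_0$ has norm $a_1\ep R$ for a fixed $a_1>0$.
For large $R_0$, this is at least $\max(2,2/(\ep L))$.

As $\mu_1=0$, we also have $z_2=\Phi(z_1)$, and so $u_2=2u_1+O(\ep^2R)$.
Therefore $\norm{u_2}\ge\norm{u_1}$ and $r_1,r_2=O(\sqrt\ep)$.
Moreover, $\mu_2=\ep\gamma_1g(w_1)$ and $2\Delta V_1=\mu_2^2-d_1$, where $\sqrt{d_1}\le K\sqrt\ep R$.
The trial $\gamma_1=1$ is rejected: in case (A), $g(w_1)$ grows quadratically in $R$, and in case (B), $\ep g(w_1)\ge a_1R/2$.
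Hence $\mu_2\ge c\sqrt{d_1}$ and $\bar s_2\ge c^2-O(\sqrt\ep)$.

\emph{Step 3: All $2\le k<k_*$ are regular.}
If $k$ and $k+1$ are regular and smaller than $k_*$, then (\ref{rstep}) and (\ref{sstep}) give
\begin{align*}
\bar s_{k+2}&\ge\min(\bar s_k+c^4/4,\ 1)-O(\sqrt\ep)\\
&\ge\min(\bar s_k,\ 1-O(\sqrt\ep)).
\end{align*}
Also $\bar s_3\ge\bar s_2-O(\sqrt\ep)$.
The errors therefore do not accumulate, and $\bar s_k\ge c^2-O(\sqrt\ep)\ge(0.99c)^2$ is preserved.
The bound on $r_k$ is preserved by (\ref{rstep}).
In case (A), (\ref{rlow}) gives $\norm{u_k}\ge0.005\sqrt{\chi\ep}\norm{x_k}$ for $k\ge3$, which preserves the remaining condition when $R_0$ is large.
This completes the induction and proves the input bound in case (A).
In case (B), (\ref{rstep}) gives $\max(\norm{u_k},\norm{u_{k+1}})\ge(c^2/6)\sqrt{\chi\ep}\norm{x_k}$.

\emph{Step 4: Duration.}
Let $\xi^\circ$ be $\xi$ with the block $u=Ew$ set to zero.
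The constraint term acts only on that block.
Lemma~\ref{lem_basic}(a) and the Lipschitz bound on $F_1$ give
\begin{align*}
\norm{\xi^\circ_{k+1}}\le(1-\chi\ep/2)\norm{\xi_k^\circ}+K_1\ep(\norm{x_k}+\norm{u_k}).
\end{align*}
For $k<k_*$, the bound $r_k\le1.01$ and (\ref{dprop}) imply $\norm{u_k}\le K\sqrt\ep(\norm{\xi^\circ_k}+\norm{x_k})$.
Put $K_2:=8K_1/\chi$ and suppose that $\norm{\xi_k^\circ}\le K_2\norm{x_k}$, as is true for $k=0$.
Then $\norm{u_k}\le\norm{x_k}$ for small $\ep$, and hence
\begin{align*}
\norm{\xi^\circ_{k+1}}&\le(1-\chi\ep/4)K_2\norm{x_k},\\
\norm{x_{k+1}}&\ge(1-K_3\Delta t)\norm{x_k}.
\end{align*}
For $\zeta\ge\zeta_0:=\max(1,4K_3/\chi)$, the supposition carries over to $k+1$.
Since $K_3\Delta t\le1/2$ for small $\ep$, we conclude that $\norm{x_k}\ge R\exp(-2K_3k\Delta t)$ for $k\le k_*$.
This is the bound on $k_*$.
Finally, take $a$ as the smallest of the constants obtained, and enlarge $R_0$ so that $a\sqrt\ep R_0\ge2$.
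\end{pf}

\section*{Appendix~2 \ Proof of Theorem~\ref{thm_main}}

\begin{pf}
All constants have the dependence stated in the theorem.

\emph{Step 1: Bounds uniform in $\zeta$.}
A cold start gives $U_0\le\delta\zeta R^2$.
Since $\zeta\Delta t=\ep$ and $\theta\le q/2$, (\ref{dU}) implies $\norm{x_k}\le R$ and
\begin{align}
\Delta t\sum_k\bigl(\norm{z_k}^2+\norm{P_k}^2+b_k\bigr)\le K.\label{l2}
\end{align}
By Lemma~\ref{lem_basic}(a), $\norm{\Psi(\xi_k;x_k)}^2\le(1-3q/4)\norm{\xi_k}^2+K$.
By (\ref{pass}), the function $U^{\mathcal C}:=\norm\xi^2-\theta\norm w^2+S(\ell)$ therefore satisfies
\begin{align*}
\Delta U_k^{\mathcal C}\le-(q/4)\norm{\xi_k}^2-2b_k+K .
\end{align*}
It can increase only when $\xi_k$ and $b_k$ are bounded by a constant.
In that case $U_k^{\mathcal C}\le K$ by (\ref{slater}), and the increase is at most $K$.
Hence $\xi_k$, $b_k$ and $\sum_i\norm{p_{i,k}}$ are bounded by $K$.
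So are the subgradients $\nabla g_i(w_k)$, because real-valued convex functions are Lipschitz on bounded sets.

\emph{Step 2: A Lyapunov function for the optimizer.}
Define
\begin{align*}
\mathcal D(P,x)&:=\min_w\{G(w;x)+P^\T w\},\\
e(\ell,x)&:=G(w^*(x);x)-\mathcal D(P,x)+b,\\
\omega(\xi,\ell,x)&:=\norm{\xi-\hat\xi(P,x)},\qquad\Lambda:=e+\frac q2\omega^2 .
\end{align*}
The function $G+\sum_i\ell_i$ is $\ep\sigma$-strongly convex with minimizer $\hat w$, and $\ell_i(w^*)\le0$.
Thus
\begin{align}
e\ge\frac{\ep\sigma}2\norm{\hat w-w^*}^2+\Bigl|\sum_i\ell_i(w^*)\Bigr|,\label{gap}
\end{align}
and $\norm{w-w^*}\le K\sqrt\Lambda$.
Since $G(w^*;x)\le G(0;x)$, strong convexity also gives $e\le\norm{\nabla G(0;x)+P}^2/(2\ep\sigma)+b$.
With Lemma~\ref{lem_basic}(b) and $\hat\xi(0,0)=0$, we get $\Lambda\le K(\norm z^2+\norm P^2+b)$.
By Step~1, $\Lambda_k:=\Lambda(\xi_k,\ell_k,x_k)$ satisfies
\begin{align}
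\Lambda_k\le K,\qquad\Delta t\sum_k\Lambda_k\le K.\label{Lsum}
\end{align}

\emph{Step 3: Decrease for a frozen state.}
In Steps 3 and 4, unmarked quantities are taken at time $k$, and primed ones are evaluated at $(\xi_{k+1},\ell_{k+1},x_k)$.
Put $\Gamma_i:=(\ell_{i,k+1}-\ell_{i})(w_{k+1})$ and $\Gamma:=\sum_i\Gamma_i$.
Taking $l=\ell_i$ in (\ref{vi}) and using (\ref{overlap}) gives
\begin{align*}
\Gamma\ge\norm{\Delta P}^2/\theta .
\end{align*}
By Lemma~\ref{lem_basic}, $\norm{\xi_{k+1}-\hat\xi}\le(1-q/2)\omega$, and $\mathcal D(\cdot,x)$ has the $(2/q)$-Lipschitz gradient $\hat w$.
Hence
\begin{align*}
e'&\le e-\Delta P^\T\hat w+\Delta b+\norm{\Delta P}^2/q\\
&\le e-\Gamma+\omega\norm{\Delta P}+\norm{\Delta P}^2/q .
\end{align*}
Also $\omega'\le(1-q/2)\omega+(2/q)\norm{\Delta P}$, so convexity of the square gives
\begin{align*}
\omega'^2\le(1-q/2)\omega^2+8\norm{\Delta P}^2/q^3 .
\end{align*}
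Use $\omega\norm{\Delta P}\le q^2\omega^2/8+2\norm{\Delta P}^2/q^2$.
The terms in $\norm{\Delta P}^2$ then contribute at most $7\norm{\Delta P}^2/q^2\le\Gamma/2$ to $\Lambda'$, by the bound on $\theta$.
We obtain
\begin{align}
\Lambda-\Lambda'\ge\Gamma/2+q^2\omega^2/8 .\label{desc}
\end{align}

\emph{Step 4: Size of the decrease.}
We compare along a segment, as in the analysis of conditional gradient methods \cite{FW}.
By Slater's condition, there is an optimal multiplier $\mu^*\ge0$, so that $G(w;x)+\mu^{*\T}g(w)\ge G(w^*;x)$ for all $w$.
Taking $w=0$ shows that $\sum_i\mu_i^*\le K$.
Taking $w=w_{k+1}$ and using the smoothness of $G$ gives
\begin{align*}
&\sum_i(\mu_i^*\bar g_{i,k}-\ell_i)(w_{k+1})\\
&\quad\ge G(w^*;x)-G(w_{k+1};x)-\sum_i\ell_i(w_{k+1})\\
&\quad\ge e-K\omega^2 .
\end{align*}
For $t\in[0,1]$, the function $(1-t)\ell_i+t\mu_i^*\bar g_{i,k}$ is a candidate in (\ref{update}).
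Therefore
\begin{align*}
\Gamma&\ge t(e-K\omega^2)-\frac{\nu t^2}{2\theta}B,\\
B&:=\sum_i\norm{\mu_i^*\nabla g_i(w_{k+1})-p_i}^2 .
\end{align*}
Combining this with (\ref{desc}) yields
\begin{align}
K(\Lambda-\Lambda')\ge t\Lambda-\frac{\nu t^2}{2\theta}B\qquad(0\le t\le1).\label{seg}
\end{align}
Both $B$ and $\Lambda$ are bounded.
Choosing $t$ as a small multiple of $\Lambda$ gives
\begin{align}
\Lambda'\le\Lambda-a\Lambda^2 .\label{slow}
\end{align}

In the cases of part (c), we claim that $B\le K\Lambda$ for a suitable $\mu^*$.
Let $P^*:=-\nabla G(w^*;x)$.
Since $P=-\nabla G(\hat w;x)$, (\ref{gap}) gives $\norm{P-P^*}\le K\sqrt e$.
For one smooth constraint, $P^*=\mu^*\nabla g(w^*)$, and
\begin{align*}
\sqrt B\le K\norm{w_{k+1}-w^*}+\norm{P-P^*}\le K\sqrt\Lambda .
\end{align*}
For affine constraints, $\ell_i=\mu_ig_i$ with $\mu\ge0$.
The optimal multipliers are the nonnegative solutions of
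\begin{align*}
\sum_i\mu_i^*\nabla g_i=P^*,\qquad\sum_i\mu_i^*g_i(0)=-P^{*\T}w^* .
\end{align*}
The residuals of $\mu$ in these equations are $P-P^*$ and $\sum_i\ell_i(w^*)-(P-P^*)^\T w^*$.
Both have norm at most $K\sqrt e$, by (\ref{gap}) and the boundedness of $e$ and $w^*$.
Hoffman's theorem \cite{Hoffman} bounds the distance to the nonempty solution set of a linear system by the residual times a constant that depends only on the coefficient matrix.
That matrix does not depend on $x$, so some $\mu^*$ satisfies $\norm{\mu-\mu^*}\le K\sqrt e$.
This proves the claim.
A small constant $t$ in (\ref{seg}) now gives
\begin{align}
\Lambda'\le(1-a)\Lambda .\label{fast}
\end{align}

\emph{Step 5: Motion of the plant.}
For two states $x$ and $x^+$, the difference $G(w;x^+)-G(w;x)$ equals $(\ep\kappa/\alpha)w^\T C^\T D(x^+-x)$ plus a term independent of $w$.
Use $w^*(x)$ as a candidate in the constrained problem at $x^+$, and $\hat w(P,x^+)$ as a candidate in $\mathcal D(P,x)$.
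This gives
\begin{align*}
&e(\ell,x^+)-e(\ell,x)\le K\norm{w^*(x)-\hat w(P,x^+)}\norm{x^+-x}\\
&\qquad\le K\bigl(\sqrt{e(\ell,x)}+\norm{x^+-x}\bigr)\norm{x^+-x}.
\end{align*}
Moreover, $\omega$ is Lipschitz in $x$, and $\norm{x_{k+1}-x_k}\le K\Delta t\norm{z_k}$.
Therefore
\begin{align}
\sqrt{\Lambda_{k+1}}\le\sqrt{\Lambda_k'}+K\Delta t\norm{z_k}.\label{move}
\end{align}

\emph{Step 6: Proof of (a).}
For $t\ge0$, the candidate $\ell_{i,k}+t\bar g_{i,k}$ in (\ref{update}) gives $\Gamma_i\ge tg_i(w_{k+1})-Kt^2$.
Maximizing over $t$, summing over $i$ and using (\ref{desc}), we get
\begin{align*}
\norm{\max(0,g(w_{k+1}))}^2\le K(\Lambda_k-\Lambda_k').
\end{align*}
By (\ref{move}) and $\Lambda'_k\le\Lambda_k$, we have $\Lambda_{k+1}-\Lambda_k'\le K\Delta t(\Lambda_k+\norm{z_k}^2)$.
Hence
\begin{align*}
\sum_k(\Lambda_k-\Lambda_k')\le\Lambda_0+K\Delta t\sum_k(\Lambda_k+\norm{z_k}^2)\le K
\end{align*}
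by (\ref{l2}) and (\ref{Lsum}).
Since $g(w_0)<0$, this proves (a).

\emph{Step 7: Proof of (b) and (c).}
Put $s_k:=\sqrt{\Lambda_k}$.
By (\ref{slow}) and (\ref{move}), there are $a_1,K_1>0$ with
\begin{align*}
s_{k+1}\le s_k-a_1s_k^3+K_1\Delta t .
\end{align*}
Let $\bar s:=(2K_1\Delta t/a_1)^{1/3}$.
Whenever $s_k\ge\bar s$, we have $s_{k+1}\le s_k-a_1s_k^3/2$, and hence $s_{k+1}^{-2}\ge s_k^{-2}+a_1$.
Thus $s_k\le K(k+1)^{-1/2}$ until $s_k$ first falls below $\bar s$, and $s_k\le\bar s+K_1\Delta t$ from then on.
This proves the first bound in (b).
In part (c), (\ref{fast}) gives $s_{k+1}\le(1-a)s_k+K\Delta t$, which proves the first bound there.

Finally, Lemma~\ref{lem_basic}(c) and $\norm{B_{\rm d}}\le K\Delta t$ give
\begin{align*}
\norm{x_k-x_k^*}\le K\Delta t\sum_{j<k}\Bigl(1-\frac{\chi\Delta t}{2\delta}\Bigr)^{k-1-j}s_j .
\end{align*}
Splitting the sum at $j+1=1/\Delta t$ shows that the terms $(j+1)^{-1/2}$ contribute at most $K\Delta t^{1/2}$.
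The terms $\exp(-aj)$ contribute at most $K\Delta t$.
The constant terms contribute $K\Delta t^{1/3}$ in (b) and $K\Delta t$ in (c).
This proves the state bounds.

In (a) and (b), the function $g$ entered only through $1/r_0$, the bound on its subgradients and $\max_i1/|g_i(0)|$.
If each $g_i$ is $M$-Lipschitz with $g_i(0)\le-1$, these can be taken to be $M$, $M$ and $1$.
\end{pf}

\end{document}
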